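# The Optimal Radius of Locally Observable Neighborhoods and the Limits of MHE-based Training of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Lopez, and Müller train two-layer ReLU networks with unit output weights by moving horizon estimation (MHE), inside a locally observable neighborhood determined by a persistently exciting (PE) input. In this paper, we study the largest radius that any PE input can give this neighborhood. We consider bias-free networks with $m$ inputs and $n$ hidden weight vectors of unit norm. If $m\ge3$ and all pairwise angles have sine at least $\delta$, the optimal radius is at least $\frac1{19}\delta n^{-(m-2)/(m-1)}$. For large $n$ and an explicit range of $\delta$, we construct networks that match this bound up to a factor $O(\ln^2n)$. For independent, uniformly distributed weight vectors with $m\ge4$ and $n/m\to\infty$, the optimal radius has order $\sqrt m\ln(n/m)/n$ with high probability. The leading constant is $\sqrt{\pi/2}$ if also $m\to\infty$. Finally, with exact data, MHE converges whenever the initial error is below the radius at the ideal weights, and no larger multiple of this radius suffices in general. Farther inside the neighborhood, the MHE problem can have no minimizer, and its version with closed constraints can diverge geometrically.

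## I. Introduction

The weights of a feedforward neural network (FNN) can be regarded as the constant state of a dynamical system, which turns training into state estimation. This viewpoint underlies training by the extended Kalman filter [1] and by moving horizon estimation (MHE) [2]. Guarantees for such methods require that the data determine the weights, at least locally.

For two-layer FNNs with rectified linear unit (ReLU) activations and unit output weights, Yang, Lopez, and Müller [3] gave a sufficient condition for local observability and a design of persistently exciting (PE) inputs. To each PE input they attached a convex *locally observable neighborhood* $\mathbb W_0$, on which all activations stay fixed. Their MHE scheme is constrained to $\mathbb W_0$, and their convergence theorem assumes that the ideal weights lie in it. The reach of the theory therefore depends on the size of $\mathbb W_0$, which is not estimated in [3].

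Identifiability of ReLU networks has been studied both from the full input-output map and from finite samples [4]–[7]. To the best of our knowledge, these results do not bound the best achievable size of $\mathbb W_0$. The closest quantitative argument we know is the eigenvalue bound for separated data in [8]. With weights and inputs exchanged, it gives a radius of order $\delta/(n\sqrt m)$ for $m$ inputs and $n$ hidden nodes with angular separation $\delta$. Finding *one* point far from many random hyperplanes is related to extremal cells of line tessellations [9] and to symmetric perceptrons [10]. Persistent excitation needs $n$ such points with linearly independent activation patterns.

In this paper, we optimize the radius of $\mathbb W_0$ over all PE inputs of all lengths, for the bias-free networks of [3]. The contributions are as follows.

1. For $m\ge3$ and $\delta$-separated unit weight vectors, we obtain a radius of order $\delta n^{-(m-2)/(m-1)}$. For large $n$ and the range of $\delta$ in Theorem 2, we construct networks for which no input improves this by more than a factor $O(\ln^2n)$.
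2. For uniformly random unit weight vectors with $4\le m=o(n)$, we determine the order of the optimal radius. When $m\to\infty$, we also determine its leading constant.
3. We show that the radius is the sharp general bound on the initial error for MHE-based training with exact data. In particular, membership in $\mathbb W_0$, as assumed in [3, Ths. 5 and 6], does not suffice.

Section II defines the radius and relates it to activation patterns. Section III bounds the optimal radius, Section IV treats MHE-based training, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, $\mathcal R(H)$ for the row space of $H$, and $H^\dagger$ for its Moore–Penrose inverse. Let $\sigma(a)=\max(0,a)$. Let $\chi(a)$ equal $1$ for $a>0$ and $0$ otherwise, applied entrywise.

### A. Two-layer FNNs and persistently exciting inputs

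For $W=[w_1,\dots,w_n]\in\mathbb R^{m\times n}$ with $n\ge2$, consider
$$h(W,u)=\sum_{j=1}^n\sigma(w_j^\top u).$$
The state is $w=\mathrm{vec}(W)$, and the *pattern* of an input $u$ is $\chi(u^\top W)$. Let $U=[u_1,\dots,u_N]^\top$. If $UW$ has no zero entry, the Jacobian of the $N$ outputs with respect to $w$ has rows $\chi(u_i^\top W)\otimes u_i^\top$.

**Definition 1** ([3]). The input $U$ is *PE* at $W$ if $UW$ has no zero entry and this Jacobian has rank $mn$. Its *locally observable neighborhood* is
$$\mathbb W_0=\{\mathrm{vec}(W'):\ \mathrm{sign}(UW')=\mathrm{sign}(UW)\}.$$

### B. Radius of the locally observable neighborhood

The set $\mathbb W_0$ is an intersection of open half-spaces, each of which constrains one column. Hence the largest open ball about $w$ inside $\mathbb W_0$ has radius
$$r(W,U)=\min_{i,j}\frac{|u_i^\top w_j|}{\|u_i\|}.$$

**Definition 2.** The *optimal radius* $r^\star(W)$ is the supremum of $r(W,U)$ over all PE inputs of any length. It is zero if no PE input exists.

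Positive rescaling of columns does not affect persistent excitation. Thus $r^\star(W)$ lies between $\min_j\|w_j\|$ and $\max_j\|w_j\|$ times its value for the normalized columns. For $\gamma>0$, define
$$\mathcal T_\gamma=\{\chi(u^\top W):\ \|u\|=1,\ |u^\top w_j|\ge\gamma\text{ for all }j\}.$$

**Lemma 1.** If $r^\star(W)>\gamma$, then $\mathcal T_\gamma$ spans $\mathbb R^n$. Conversely, if $\mathcal T_\gamma$ spans $\mathbb R^n$, then for every $\gamma'<\gamma$ there is a PE input of length $mn$ with $r(W,U)>\gamma'$.

*Proof.* If $c\neq0$ is orthogonal to the patterns of all $u_i$, then the Jacobian annihilates $c\otimes x$ for every $x\in\mathbb R^m$. The patterns of a PE input therefore span $\mathbb R^n$, which gives the first claim.

For the converse, we use the block design of [3]. Choose $n$ unit vectors as in the definition of $\mathcal T_\gamma$ whose patterns form a nonsingular matrix $T$. Replace the $k$th vector by $m$ linearly independent vectors close to it, forming the rows of $U_k$. For a small enough perturbation, the patterns are unchanged and the radius exceeds $\gamma'$. The Jacobian is $\mathrm{diag}(U_1,\dots,U_n)(T\otimes I_m)$, which is nonsingular. ∎

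In particular, inputs of the minimal length $mn$ come arbitrarily close to $r^\star(W)$. To obtain spanning patterns, we cross one activation boundary at a time, a standard device also used in [8].

**Lemma 2.** Let $W$ have unit columns and let $\gamma>0$. Suppose that for every $j$ there is a unit vector $v\perp w_j$ with
$$|v^\top w_k|\ge\gamma\,(1+|w_j^\top w_k|)\quad\text{for all }k\ne j.\tag{1}$$
Then $r^\star(W)\ge\gamma/\sqrt{1+\gamma^2}$.

*Proof.* The vectors $v\pm\gamma w_j$ have norm $\sqrt{1+\gamma^2}$, and their products with all columns have magnitude at least $\gamma$. Their patterns differ exactly in entry $j$. The patterns obtained for all $j$ thus span $\mathbb R^n$, and Lemma 1 applies. ∎

## III. Analysis of the optimal radius

Throughout this section, $W$ has unit columns. We first consider the worst case among separated weights, and then random weights.

### A. Separated weights

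We call $W$ *$\delta$-separated*, for $\delta\in(0,1]$, if $\sqrt{1-(w_j^\top w_k)^2}\ge\delta$ for all $j\ne k$.

**Theorem 1.** If $m\ge3$ and $W$ is $\delta$-separated, then
$$r^\star(W)\ge\tfrac1{19}\,\delta\,n^{-(m-2)/(m-1)}.$$

*Proof.* Fix $j$. Let $\phi_1\le\dots\le\phi_{n-1}$ be the angles between the line through $w_j$ and the lines through the other columns. They lie in $[\delta,\pi/2]$.

After sign changes, the $l$ nearest columns are centers of disjoint open caps of angular radius $\delta/2$, all contained in a cap of radius $3\phi_l/2$. The measure of a cap of radius $t$ is proportional to $F(t)=\int_0^t\sin^{m-2}x\,dx$. Concavity of the sine gives $F(\lambda t)\le\lambda^{m-1}F(t)$ for $\lambda\ge1$ and $\lambda t\le\pi$. Therefore
$$l\le(3\phi_l/\delta)^{m-1}.\tag{2}$$
Using $\sin\phi_l\ge2\phi_l/\pi$ and $m\ge3$, we obtain
$$\sum_l\frac1{\sin\phi_l}\le\frac{3\pi}{2\delta}\sum_{l=1}^{n-1}l^{-1/(m-1)}\le\frac{3\pi}{\delta}n^{(m-2)/(m-1)}=:D.$$

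Write the projection of $w_k$ onto $w_j^\perp$ as $s_ka_k$, with $\|a_k\|=1$ and $s_k>0$. Then $\sum_{k\ne j}1/s_k\le D$. Following Bang's proof of the plank theorem [11], choose signs $\tau_k\in\{-1,1\}$ that maximize the norm of
$$x=\sum_{k\ne j}\tau_ka_k/s_k.$$
Reversing $\tau_k$ does not increase this norm, so $\tau_ka_k^\top x\ge1/s_k$. Hence $|x^\top w_k|\ge1$ for all $k\neq j$, while $0<\|x\|\le D$.

The vector $v=x/\|x\|$ thus satisfies (1) with $\gamma=1/(2D)$. Lemma 2 gives $r^\star(W)\ge(4D^2+1)^{-1/2}$. Since $D\ge3\pi$, this is at least $1/(2.01D)$, which implies the claim. ∎

The next theorem shows that the exponent is optimal in every input dimension $m\ge3$.

**Theorem 2.** There are absolute constants $C$ and $n_0$ with the following property. Let $m\ge3$, $n\ge n_0$, $d=\min\{m-1,\lceil\ln n\rceil\}$, and
$$0<\delta\le\frac{n^{-1/(m-1)}}{44\sqrt d}.\tag{3}$$
Then some $\delta$-separated $W\in\mathbb R^{m\times n}$ satisfies
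$$r^\star(W)\le C\,d\,(\ln n)\,\delta\,n^{-(m-2)/(m-1)}.$$

*Proof.* We surround two hidden nodes by others, so that every input that distinguishes the two lies close to an activation boundary. The construction is a random net, as in [12], with a rejection step that enforces separation.

Let $B$ be the unit ball of $\mathbb R^d$, with volume $\omega_d$. Put $b=\omega_{d-1}/\omega_d$, which lies in $[\sqrt d/3,\sqrt d]$. Set
$$\xi=\frac{n^{-1/d}}{8\sqrt d},\qquad\eta=\frac{36\sqrt d\,\ln n}{n}.$$
Since $2\le d\le\lceil\ln n\rceil$, a large $n_0$ ensures $3/n\le\eta\le\xi$ and $b\xi n\ge1$. Consider the slabs
$$S(a,s)=\{x\in B:|a^\top x-s|\le\eta\},$$
where $s\in\eta\mathbb Z\cap[-\xi,\xi]$ and $a$ ranges over an $\eta$-net of the unit sphere of size at most $(3/\eta)^d$. There are at most $n^{2d}$ slabs.

*Step 1: A separated set that meets every slab.* Accept the points $x_1,x_2=\pm(\xi/2,0,\dots,0)$. Then draw $n-2$ independent uniform proposals from $B$. Accept each proposal whose distance from all previously accepted points is at least $\xi$.

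Fix a slab $S=S(a,s)$. Its sections have offsets at most $2\xi\le d^{-1/2}$, and thus have $(d-1)$-dimensional volume at least $\omega_{d-1}/2$. Hence $S$ has probability at least $b\eta$.

A ball of radius $\xi$ meets $S$ in a set of probability at most $2b\eta\xi^{d-1}$. It meets $S$ only if its center satisfies $|a^\top x-s|\le2\xi$, which holds for a proposal with probability at most $4b\xi$. By the Chernoff bound, the number of such proposals exceeds $8b\xi n$ with probability at most $e^{-b\xi n}$.

Until this number is exceeded, the balls about accepted points cover at most the fraction
$$2\xi^{d-1}(8b\xi n+2)\le20\,bn\xi^d\le20\sqrt d\,(8\sqrt d)^{-d}\le\tfrac12$$
of $S$. Each proposal is then accepted inside $S$ with conditional probability at least $b\eta/2$. The probability that $S$ receives no accepted point is therefore at most
$$e^{-b\xi n}+e^{-(n-2)b\eta/2}\le2n^{-3d}.$$
By a union bound, some outcome meets every slab. Since $n\xi^d<1$, we can add points until there are exactly $n$ points $x_k\in B$ at pairwise distance at least $\xi$.

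*Step 2: The network.* We have $n^{1/d}\le e\,n^{1/(m-1)}$, so (3) gives $\tau:=2\delta/\xi\le1$. Let $p_k=(1,\tau x_k,0)\in\mathbb R^m$ and $w_k=p_k/\|p_k\|$. The sine of the angle between two columns is
$$\frac{\|p_k\wedge p_l\|}{\|p_k\|\|p_l\|}\ge\frac{\tau\|x_k-x_l\|}{2}\ge\delta.$$

Every PE input contains a vector $u=(u_0,u',u'')$ whose products with $w_1$ and $w_2$ have opposite signs. Otherwise, two column blocks of the Jacobian would coincide. For this vector, $u'\ne0$ and
$$u^\top p_k=\tau\|u'\|(a^\top x_k-s),\qquad\|a\|=1,\quad|s|<\xi/2.$$
Approximating $(a,s)$ by the parameters of a slab yields a point with $|a^\top x_k-s|\le3\eta$. Thus $|u^\top w_k|\le3\tau\eta\|u\|$, and
$$r^\star(W)\le3\tau\eta=1728\,d\,(\ln n)\,\delta\,n^{1/d-1}.$$
The claim follows with $C=1728e$. ∎

**Remark 1.** By (2), a $\delta$-separated matrix exists only if $\delta=O(n^{-1/(m-1)})$. Hence (3) covers all feasible separations up to a factor $O(\sqrt d)$. For fixed $m$, Theorems 1 and 2 differ by a factor $O(\ln n)$.

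### B. Random weights

Now let the columns be independent and uniform on the unit sphere, with $4\le m\le n$. This is the distribution of the weight directions under Gaussian initialization. One coordinate of a column has density $f_m(1-t^2)^{(m-3)/2}$, where
$$\sqrt{\frac{m-2}{2\pi}}\le f_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}\le\sqrt{\frac m{2\pi}}.\tag{4}$$

For the upper bound, we count patterns by their active constraints, as in sample compression arguments [13].

**Lemma 3.** Let $\gamma\in(0,1)$, and let $p=\Pr(|u^\top w_1|<\gamma)$ for a fixed unit vector $u$. Then
$$\mathbb E|\mathcal T_\gamma|\le2\Big(\frac{2en}{m-1}\Big)^{m-1}e^{-p(n-m)}.$$

*Proof.* For an index set $J$ with $|J|\le m-1$ and signs $s_j$, $j\in J$, let
$$\Sigma=\{u:\|u\|=1,\ s_ju^\top w_j=\gamma\text{ for }j\in J\}.$$
Almost surely, the first coordinate vector and the columns in $J$ are linearly independent. Then $\Sigma$ has at most two points, or is a sphere of positive dimension on which the first coordinate is not constant. In both cases, the first coordinate has at most two local maximizers on $\Sigma$. Call them candidates. They depend only on the signs and on the columns in $J$.

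Almost surely, no unit vector satisfies $|u^\top w_j|=\gamma$ for $m$ indices. Indeed, $m-1$ of these equations leave finitely many vectors, which are independent of the remaining column.

For each pattern in $\mathcal T_\gamma$, maximize the first coordinate over the compact set of unit vectors that have this pattern and satisfy $\min_j|u^\top w_j|\ge\gamma$. A maximizer is a candidate for its own set of active constraints, and different patterns give different points. A given candidate satisfies the constraints outside $J$ with probability $(1-p)^{n-|J|}$. Hence
$$\mathbb E|\mathcal T_\gamma|\le2\sum_{l\le m-1}\binom nl2^l(1-p)^{n-l},$$
which implies the claim. ∎

For the lower bound, condition (1) must hold for all $n$ nodes, so we need a failure probability $o(1/n)$ per node. We add the constraints one at a time and track the remaining measure, in the spirit of Talagrand's analysis of the perceptron [14].

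Fix $j$, $\gamma>0$, and $A>0$, and condition on $w_j$. Let $V_0$ be the unit sphere of $w_j^\perp$, with uniform probability measure $\mu$. A column $z$ excludes the zone
$$Z(z)=\{v\in V_0:|v^\top z|<\gamma(1+|w_j^\top z|)\}.$$
List the other columns as $z_1,\dots,z_{n-1}$, and put $V_t=V_{t-1}\setminus Z(z_t)$. Every point of $V_{n-1}$ satisfies (1). Define
$$Y_t=\frac{\mu(V_{t-1}\cap Z(z_t))}{\mu(V_{t-1})}\quad\text{if }\mu(V_{t-1})\ge e^{-A},$$
and $Y_t=0$ otherwise. Finally, let $q=2f_m\gamma\,(1+(m-1)^{-1/2})$.

**Lemma 4.** For $\eta\in(0,1)$ and $\theta\in(0,1]$,
$$\Pr\big(V_{n-1}=\emptyset,\ \max_tY_t\le\eta\big)\le\exp\Big(-\frac\theta\eta\big[(1-\eta)A-(1+\theta)nq\big]\Big).\tag{5}$$
Moreover, for every $t$ and every integer $1\le l\le m/2$,
$$\mathbb E\,Y_t^l\le2\big(12\,\gamma\sqrt m\,e^{A/(m-l)}\big)^l.\tag{6}$$

*Proof.* For fixed $v\in V_0$, the pair $(x,y)=(v^\top z_t,w_j^\top z_t)$ has density
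$$f_mf_{m-1}(1-x^2-y^2)^{(m-4)/2}\le f_m\cdot f_{m-1}(1-y^2)^{(m-4)/2}$$
on the unit disk. The last factor is a probability density with second moment $1/(m-1)$. Integrating over $|x|<\gamma(1+|y|)$ gives $\Pr(v\in Z(z_t))\le q$. By Fubini's theorem, the conditional mean of $Y_t$ given the past is at most $q$.

Put $\tilde Y_t=\min\{Y_t,\eta\}$. By convexity, the conditional mean of $e^{\theta\tilde Y_t/\eta}$ is at most
$$1+(e^\theta-1)q/\eta\le e^{\theta(1+\theta)q/\eta}.$$
On the event in (5), the measure $\mu(V_t)$ falls below $e^{-A}$, so $\prod_t(1-Y_t)<e^{-A}$. Since $-\ln(1-y)\le y/(1-\eta)$ on $[0,\eta]$, this gives $\sum_t\tilde Y_t>(1-\eta)A$. Markov's inequality proves (5).

For (6), condition on a set $V=V_{t-1}$ with $\mu(V)\ge e^{-A}$, and draw $v_1,\dots,v_l$ independently and uniformly from $V$. The conditional mean of $Y_t^l$ is the probability that all $v_i$ lie in $Z(z_t)$. This event implies $|v_i^\top z_t|<2\gamma$ for all $i$.

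Write $z_t=g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|^2\le2m$ has probability at least $1/2$ and is independent of $z_t$. Let $h_i$ be the distance from $v_i$ to the span of its predecessors. Given the preceding products, $v_i^\top g$ is Gaussian with standard deviation $h_i$. For fixed $v_1,\dots,v_l$, we therefore have
$$\Pr(|v_i^\top z_t|<2\gamma\ \forall i)\le2\Pr(|v_i^\top g|\le2\gamma\sqrt{2m}\ \forall i)\le2\prod_{i=1}^l\frac{3\gamma\sqrt m}{h_i}.\tag{7}$$

The span $E$ of the predecessors of $v_i$ has codimension $\kappa\ge m-l\ge m/2$ in $w_j^\perp$. Consider the part of the unit ball of $w_j^\perp$ whose directions lie within distance $s$ of $E$. It is contained in the product of the unit ball of $E$ and a $\kappa$-dimensional ball of radius $s$. Since a product of two unit balls lies in a ball of radius $\sqrt2$, comparing volumes gives
$$\mu\{v:\mathrm{dist}(v,E)\le s\}\le2^{(m-1)/2}s^\kappa\le(2s)^\kappa.$$
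Consequently,
$$\mathbb E[h_i^{-1}\mid v_1,\dots,v_{i-1}]\le\int_0^\infty\min\{1,e^A(2/x)^\kappa\}\,dx=\frac{2\kappa\, e^{A/\kappa}}{\kappa-1}\le4e^{A/(m-l)}.$$
Averaging (7) successively over $v_l,\dots,v_1$ proves (6). ∎

**Theorem 3.** Let the columns of $W\in\mathbb R^{m\times n}$ be independent and uniform on the unit sphere. Let $m=m(n)\ge4$ and $n/m\to\infty$, and put
$$\gamma_{m,n}=\sqrt{\frac{\pi m}2}\;\frac{\ln(n/m)}n.$$

(i) There is an absolute constant $c>0$ such that, for every $a>1$,
$$\Pr\big(c\,\gamma_{m,n}\le r^\star(W)\le a\,\gamma_{m,n}\big)\to1.$$

(ii) If also $m\to\infty$, then $r^\star(W)/\gamma_{m,n}\to1$ in probability.

*Proof.* Write $L=\ln(n/m)$ and $\gamma=a\gamma_{m,n}$, where the constant $a>0$ is chosen in each step. Then $\gamma\sqrt m=a\sqrt{\pi/2}\,Le^{-L}\to0$. By (4),
$$np\ge(1-o(1))\,a(m-2)L,\qquad nq\le a\big(1+(m-1)^{-1/2}\big)mL.\tag{8}$$

*Step 1: Upper bound.* Let $a>1$. By Lemma 1, $r^\star(W)>\gamma$ implies $|\mathcal T_\gamma|\ge n$. Lemma 3, Markov's inequality, and (8) give
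$$\Pr(r^\star(W)>\gamma)\le\exp\big((m-2)L+O(m)-(1-o(1))a(m-2)L\big)\to0.$$

*Step 2: Lower bound for large $m$.* Fix $\epsilon\in(0,1/10)$ and suppose $m\ge8/\epsilon^2$. Choose
$$a=1-8\epsilon,\qquad A=(1-3\epsilon)mL,\qquad\eta=\theta=\epsilon.$$
Then $(1-\eta)A\ge(1-4\epsilon)mL$, and (8) gives $(1+\theta)nq\le(1-6\epsilon)mL$. The probability in (5) is thus at most $e^{-2\epsilon mL}$.

Next take $l=\lfloor\epsilon m\rfloor\ge\epsilon m/2$, so that $A/(m-l)\le(1-2\epsilon)L$. For large $L$, (6) gives
$$\Pr(Y_t>\epsilon)\le2\big(24Le^{-2\epsilon L}/\epsilon\big)^l\le2e^{-\epsilon^2mL/2}.$$
We sum over $j$ and $t$, and use $n=me^L$ and $2L\le\epsilon^2mL/4$. The probability that (1) has no solution for some $j$ is at most
$$3n^2e^{-\epsilon^2mL/2}\le3m^2e^{-\epsilon^2mL/4}\to0.$$
By Lemma 2, $r^\star(W)\ge(1-9\epsilon)\gamma_{m,n}$ with probability tending to one. Together with Step 1, this proves (ii). Taking $\epsilon=1/20$ proves (i) for $m\ge3200$.

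*Step 3: Lower bound for $4\le m<3200$.* The sine of the angle between two columns is at most $s$ with probability $O(s^3)$. Hence, with probability $1-O(n^{-0.1})$, all these sines exceed $n^{-0.7}$. On this event, every zone has measure at most $4f_{m-1}\gamma n^{0.7}=O(n^{-0.3}\ln n)$.

Choose $a=10^{-6}$, $A=\frac14\ln n$, $\eta=1/20$, and $\theta=1$. On the above event, $Y_t=O(n^{-0.05}\ln n)\le\eta$ for all $j$ and $t$ once $n$ is large. By (8), $nq\le\frac1{16}\ln n$, so the probability in (5) is at most $n^{-2}$. A union bound over $j$ and Lemma 2 complete the proof of (i). ∎

**Remark 2.** The condition $m\ge4$ cannot be dropped. A PE input must separate each pair of columns, so $r^\star(W)\le\frac12\min_{j\ne k}\|w_j-w_k\|$. For fixed $m$, this minimum has order $n^{-2/(m-1)}$ in probability [15], which is $o(\gamma_{m,n})$ for $m=2,3$.

**Remark 3.** Random inputs are far from optimal. Let $N\ge mn$ inputs be uniform on the sphere, independent of each other and of $W$. The $Nn$ events $|u_i^\top w_j|<\gamma$ are pairwise independent, so Chebyshev's inequality gives $\Pr(\min_{i,j}|u_i^\top w_j|\ge\gamma)\le1/(Nnp)$. The radius is therefore $O(m^{-3/2}n^{-2})$ in probability. In the setting of Theorem 3, input design gains a factor of order at least $m^2n\ln(n/m)$.

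## IV. MHE-based FNN training

We now show that the radius determines the general convergence guarantee for the scheme of [3]. In this section, the columns need not have unit norm.

### A. MHE problem formulation

Let $U$ be PE at the initial state $\hat w_0$, and let the ideal state $w=\mathrm{vec}(W)$ lie in the corresponding neighborhood $\mathbb W_0$. The data $\tilde y_i=h(W,u_i)+\epsilon_i$ are partitioned into $K$ batches of size $N_1$, which are used cyclically. These are Assumptions 1 and 2 of [3].

Let $H_t$ and $\varepsilon_t$ collect the Jacobian rows and the errors of the batch used at time $t$. The outputs are linear in the state on the closure $\overline{\mathbb W}_0$. Hence the estimate $\hat w_t$ of [3] is a solution of
$$\min_{\bar w}\ \|H_t(\bar w-w)-\varepsilon_t\|^2\quad\text{s.t.}\quad\bar w\in\hat w_{t-1}+\mathcal R(H_t),\quad\bar w\in\mathbb W_0.\tag{9}$$

Since $\mathbb W_0$ is open, (9) need not have a solution. We therefore also consider the *closed problem*, with $\overline{\mathbb W}_0$ in place of $\mathbb W_0$. The cost is strictly convex and coercive on $\hat w_{t-1}+\mathcal R(H_t)$, so the closed problem has exactly one solution. Any solution of (9) minimizes the cost on this whole affine space, and thus equals the solution of the closed problem.

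### B. Convergence within the radius

Let $P_t$ be the orthogonal projection onto the kernel of $H_t$, and let $\rho=\|P_K\cdots P_1\|$. A vector whose norm is preserved by this product is fixed by every $P_t$, and so lies in the kernel of the Jacobian. Hence $\rho<1$. Put
$$\beta=\sqrt{N_1}\,\max_t\|H_t^\dagger\|\,\max_i|\epsilon_i|.$$
The following is the classical block Kaczmarz estimate [16], combined with a feasibility check.

**Proposition 1.** If $\|\hat w_0-w\|+2K\beta/(1-\rho)<r(W,U)$, then (9) has a solution at every step, and
$$\|\hat w_t-w\|\le\rho^{\lfloor t/K\rfloor}\|\hat w_0-w\|+\frac{2K\beta}{1-\rho}.$$

*Proof.* Without the constraint $\bar w\in\mathbb W_0$, the errors $e_t=\hat w_t-w$ satisfy $e_t=P_te_{t-1}+H_t^\dagger\varepsilon_t$. Thus $\|e_{(l+1)K}\|\le\rho\|e_{lK}\|+K\beta$, and the norm increases by at most $K\beta$ within an epoch. This gives the bound. By the hypothesis, all these iterates lie in $\mathbb W_0$, so they solve (9). ∎

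For exact data, the hypothesis is $\|\hat w_0-w\|<r(W,U)$. The distance to the complement of $\mathbb W_0$ is $1$-Lipschitz. It therefore suffices that the initial error be below half of the radius at the known state $\hat w_0$, where the input can be designed.

### C. Failure beyond the radius

The proof of [3, Th. 5] infers from convexity that $P_t\hat w_{t-1}+(I-P_t)w$ belongs to $\mathbb W_0$. This point is in general not a convex combination of $\hat w_{t-1}$ and $w$, and the inference can fail.

**Theorem 4.** There are instances of each of the following kinds. In all of them, the data are exact, Assumptions 1 and 2 of [3] hold, and the input is a design of length $mn$ from [3, Th. 2].

(i) For any given $a>1$: $m=n=2$ and $\|\hat w_0-w\|<a\,r(W,U)$, but the estimates of the closed problem stall at a state different from $w$.

(ii) $m=n=3$ and $\|\hat w_0-w\|<32\,r(W,U)$, but the estimates of the closed problem diverge geometrically. Here $W$ is fixed, and the initial error can be arbitrarily small for a suitable input.

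In both cases, (9) itself has no solution at $t=1$.

*Proof.* In both examples, $W$ is nonsingular, each input activates exactly one node, and the $m$ inputs that activate a given node form a basis. This is the design of [3, Th. 2] with $T=I$. The closed problem then splits by column. All columns except the first start at their ideal values and stay there. We denote the estimate of the first column by $x$.

(i) For $\epsilon\in(0,1]$, take $w_1=(2,1)$, $w_2=(-1,-2)$, and batches of size one with
$$u_1=(1,\epsilon),\quad u_2=(1,2\epsilon),\quad u_3=(0,-1),\quad u_4=(-1,-1).$$
Then $r(W,U)=1$, attained by $u_3$ and $w_1$. Let $z=(2+3\epsilon,0)$, and start at $x=z+\epsilon u_1$. This state lies in $\mathbb W_0$, and its error is at most $1+4\epsilon$, which is below $a$ for small $\epsilon$.

For $i=1,2$, the point $z+\lambda u_i$ is feasible exactly when $\lambda\ge0$. Its residual is $(3-i)\epsilon+\lambda\|u_i\|^2$, so the minimizer has $\lambda=0$. The first step therefore moves to $z$, and no later step leaves it.

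(ii) For $\epsilon\in(0,1/22]$, take
$$w_1=(1,0,0),\qquad w_2=(-10,1,2),\qquad w_3=(-5,0,-1),$$
and
$$\begin{aligned}
u_1&=(1,8,-3),&u_2&=(1,11,-4),&u_3&=(1,-2,0),\\
u_4&=(-\epsilon,1,1),&u_5&=(-\epsilon,-1,1),&u_6&=(-2\epsilon,0,1),\\
u_7&=(-\epsilon,1,-1),&u_8&=(-\epsilon,-1,-1),&u_9&=(-2\epsilon,0,-1).
\end{aligned}$$
The inputs in the $j$th line activate only node $j$. For $i\le3$, we have $|u_i^\top w_j|\ge1$ and $\|u_i\|<12$. For $i\ge4$, we have $|u_i^\top w_j|\ge\epsilon$ and $\|u_i\|<1.42$. Hence $r(W,U)\ge\epsilon/1.42$.

Use the batches $\{u_1,u_2,u_4\}$, $\{u_3,u_5,u_6\}$, and $\{u_7,u_8,u_9\}$. Start at $x=(1+22\epsilon)w_1$. This state lies in $\mathbb W_0$ and has error $22\epsilon<32\,r(W,U)$.

The inputs $u_4,u_5,u_7,u_8$ confine $x$ to the cone
$$\mathcal C=\{x:|x_2|+|x_3|\le\epsilon x_1\},$$
and the other sign constraints are redundant. The extreme rays of $\mathcal C$ are spanned by $(1,\pm\epsilon,0)$ and $(1,0,\pm\epsilon)$. Let $g=(1,1,3)$, which is orthogonal to $u_1$ and $u_2$. Suppose that an epoch starts with $\nu:=g^\top x\ge1+22\epsilon$, as the first one does.

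*First batch.* The feasible set is the quadrilateral $\{x\in\mathcal C:g^\top x=\nu\}$. On it,
$$u_1^\top x=\nu+7x_2-6x_3,\qquad u_2^\top x=\nu+10x_2-7x_3.$$
Comparing the four vertices shows that both functions have the unique minimizer
$$x'=\frac\nu{1-\epsilon}(1,-\epsilon,0).$$
Both minima are at least $(1+22\epsilon)(1-11\epsilon)\ge1$, and both targets equal $1$. The residuals are thus nonnegative on the feasible set, so $x'$ minimizes the cost.

*Second batch.* The estimate moves parallel to $u_3$, which preserves $x_3=0$ and $2x_1+x_2$. The feasible set is the segment from $x'$ to
$$x''=s(1,\epsilon,0),\qquad s=\frac{\nu(2-\epsilon)}{(1-\epsilon)(2+\epsilon)}\ge\nu.$$
On this segment, $u_3^\top x$ is smallest at $x''$, where it equals $s(1-2\epsilon)\ge1$. The target is again $1$, so the new estimate is $x''$.

The third batch does not change $x$. One epoch therefore multiplies $g^\top x$ by
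$$\frac{(1+\epsilon)(2-\epsilon)}{(1-\epsilon)(2+\epsilon)}>1+\epsilon,$$
and the estimates diverge geometrically.

In both examples, the first solution of the closed problem lies on the boundary of $\mathbb W_0$. Hence (9) has no solution at $t=1$. ∎

**Remark 4.** If (9) happens to be solvable at every step, its iterates are the unconstrained ones, and they satisfy the error bound of Proposition 1. Theorem 4 shows that the assumptions of [3] do not ensure solvability, and that closing the constraint set does not restore convergence.

## V. Conclusion

In this paper, we quantified how far input design can enlarge the locally observable neighborhood of a bias-free two-layer ReLU network with unit output weights. For separated unit weight vectors and $m\ge3$, the worst-case optimal radius is $\delta n^{-(m-2)/(m-1)}$ up to logarithmic factors, for large $n$ and $\delta$ as in (3). For uniformly random unit weight vectors, it is asymptotic to $\sqrt{\pi m/2}\,\ln(n/m)/n$ when both $m$ and $n/m$ tend to infinity. With exact data, MHE-based training converges within the radius, and no larger multiple of the radius can be guaranteed.

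The logarithmic gap between Theorems 1 and 2 remains open, as does the leading constant in Theorem 3 for fixed $m$. The proof of Theorem 3 also gives no efficient method for finding the optimal inputs.
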